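\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Range}{Range}

\title{A direct proof of the generalized lasso update\\
for penalized tensor decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Madrid-Padilla and Scott on
penalized tensor decomposition. The theorem expresses each block update of
their algorithm as the normalized residual of a box-constrained least-squares
problem. Our proof differentiates one smooth function in two directions. The
first derivative shows that the update is feasible, and the second shows that
it is optimal. No duality theorem, separating hyperplane, subgradient or case
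analysis is needed. The argument also gives uniqueness, the optimal value and
a quadratic error bound, and it adapts to the penalized form of the update.
\end{abstract}

\section{Introduction}

\subsection{Structured factors and their block updates}

When one mode of a data array indexes time or space, its latent factors are
often expected to be piecewise constant or smooth. The penalized tensor
decomposition (PTD) of \citet{mps} encourages such structure by bounding a
generalized lasso penalty $\|Du\|_1$ on each factor $u$. The factors are
fitted one at a time. Each step maximizes a linear function over the unit
Euclidean ball, subject to this bound.

The main result of \citet{mps}, their Theorem~1, reduces this step to a family
of least-squares problems and a search over one scalar. It also shows that the
solution has unit length, as a factor should. Our purpose is to prove this
theorem, under its original hypotheses, from first principles.

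The idea is to read the two nested minimizations in the statement as a single
minimization over a cone. The range hypothesis of the theorem makes the
objective differentiable. From a minimizer we can move toward the apex of the
cone, or in a direction given by a sign vector, without leaving the cone. The
two resulting derivatives are nonnegative, and these two inequalities prove
the theorem.

\subsection{Relation to previous work}

For $D=I$, the update is the normalized soft-thresholding rule of
\citet{witten}; see also \citet{luss}. \citet{allen} treat the penalized form
for convex, positively homogeneous penalties. The box-constrained
least-squares problem that appears below is the generalized lasso dual of
\citet{tt}.

The proof in \citet{mps} forms a Lagrangian for the two constraints, and then
a second Lagrangian for a splitting variable equal to $Du$. It distinguishes
four cases according to which multipliers vanish, relies on strong duality at
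both levels, and recovers the solution from the subgradient KKT conditions.

The shortest alternative we know comes from work on the square-root lasso.
\citet{berk} prove the analogous statement, with the $\ell_1$ and
$\ell_\infty$ norms exchanged, from Fenchel--Rockafellar duality. That
argument carries over to the present problem. It is brief once the duality
theorem is granted, but this theorem supplies the essential point, namely a
feasible vector that attains the upper bound. A complete proof along those
lines includes a separation argument, a constraint qualification and a
computation of conjugates. We need none of the three.

The device we use in their place is borrowed from image processing.
\citet{meyer} characterizes the minimizer in total-variation denoising by
perturbing it once additively and once by rescaling. \citet{tadmor} gives such
a characterization for general norms and linear operators, with the residual
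norm raised to a power $p>1$. Our two directions are these two perturbations,
applied with an unsquared residual norm. What we add is the observation that
they prove the PTD theorem outright.

\subsection{Basic definitions}

For a tensor $\underline{Y}\in\mathbb{R}^{L\times T\times S}$, the symbol
$\times_n$ denotes contraction with a vector along mode $n$. Thus
$\underline{Y}\times_2 v\times_3 w\in\mathbb{R}^L$ has entries
$\sum_{t,s}y_{lts}v_tw_s$. For a vector $z$, we write $\sign(z)$ for the
vector of signs of its entries, with $\sign(0)=0$. Directly from the
definitions,
\[
\|\sign(z)\|_\infty\le 1,\qquad
\sign(z)^Tz=\|z\|_1,\qquad
\gamma^Tz\le\|\gamma\|_\infty\|z\|_1 .
\]
We also use that the Euclidean norm has gradient $r/\|r\|_2$ at any $r\ne0$.

\subsection{Outline}

Section~\ref{sec:ptd} recalls the optimization problem.
Section~\ref{sec:solution} states the theorem and its penalized counterpart,
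and works through a small example. Section~\ref{sec:discussion} comments on
the scope of the argument. The complete proofs are in
Appendix~\ref{sec:proofs}, and they use none of the results cited above.

\section{Penalized tensor decompositions}\label{sec:ptd}

The relaxed rank-1 PTD maximizes
$\underline{Y}\times_1u\times_2v\times_3w$ over vectors $u,v,w$ of Euclidean
norm at most one, subject to
\[
\|D^uu\|_1\le c_u,\qquad \|D^vv\|_1\le c_v,\qquad \|D^ww\|_1\le c_w .
\]
The three block updates have the same form, so we fix $v$ and $w$ and set
\[
x=\underline{Y}\times_2v\times_3w,\qquad D=D^u,\qquad c=c_u .
\]
The update for $u$ is then
\begin{equation}\label{eq:problem}
\underset{u\in\mathbb{R}^L}{\text{maximize}}\quad x^Tu
\qquad\text{subject to}\qquad \|u\|_2\le1,\quad \|Du\|_1\le c .
\end{equation}
In applications $D$ is a difference operator, as in the fused lasso or trend
filtering. Here it may be any real $m\times L$ matrix, of any rank.

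\section{Solution formulas}\label{sec:solution}

\subsection{Constrained problem}

The following result is Theorem~1 of \citet{mps}, together with two further
conclusions that come out of the same proof.

\begin{theorem}\label{thm:main}
Let $c>0$ and $x\notin\Range(D^T)$. The minima in
\begin{align}
\hat\gamma_\lambda&\in\argmin_{\|\gamma\|_\infty\le\lambda}\
\tfrac12\|x-D^T\gamma\|_2^2\qquad(\lambda\ge0),\label{eq:inner}\\
\lambda^*&\in\argmin_{\lambda\ge0}\
\bigl[\|x-D^T\hat\gamma_\lambda\|_2+c\lambda\bigr]\label{eq:outer}
\end{align}
are attained. For any choice of minimizers, the unique solution of
\eqref{eq:problem} is
\begin{equation}\label{eq:formula}
u^*=\frac{x-D^T\hat\gamma_{\lambda^*}}{\rho},
\qquad\text{where}\quad \rho=\|x-D^T\hat\gamma_{\lambda^*}\|_2 .
\end{equation}
Moreover, $x^Tu^*=\rho+c\lambda^*$, and every feasible $u$ satisfies
$x^T(u^*-u)\ge\frac{\rho}{2}\|u-u^*\|_2^2$.
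\end{theorem}

We have corrected one misprint. The statement in the arXiv version of
\citet{mps} has $-x$ in place of $x$ throughout
\eqref{eq:inner}--\eqref{eq:formula}. Since the feasible set is symmetric,
that formula returns $-u^*$, which minimizes $x^Tu$. The last display of their
proof has the sign used here.

\subsection{Unconstrained version}

The penalty may also be moved into the objective with a fixed weight
$\lambda\ge0$:
\begin{equation}\label{eq:penalized}
\underset{u\in\mathbb{R}^L}{\text{maximize}}\quad x^Tu-\lambda\|Du\|_1
\qquad\text{subject to}\qquad\|u\|_2\le1 .
\end{equation}
In this case one directional derivative suffices. We obtain Corollary~2 of
\citet{mps}, with the same correction of sign.

\begin{corollary}\label{cor:penalized}
Let $\lambda\ge0$ and $x\notin\Range(D^T)$, and let $\hat\gamma_\lambda$ be as
in \eqref{eq:inner}. The unique solution of \eqref{eq:penalized} is
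\[
u_\lambda=\frac{x-D^T\hat\gamma_\lambda}{\|x-D^T\hat\gamma_\lambda\|_2}.
\]
\end{corollary}

\subsection{A toy example}

Take $L=2$, $D=(1,-1)$, $c=1/5$ and $x=(7,0)^T$. Then
$\hat\gamma_\lambda=\min\{\lambda,7/2\}$. The objective in \eqref{eq:outer}
equals $\sqrt{(7-\lambda)^2+\lambda^2}+\lambda/5$ on $[0,7/2]$ and increases
afterwards, which gives $\lambda^*=3$. The residual is $(4,3)^T$, so
$u^*=(4/5,3/5)^T$. Both constraints are active, and the optimal value is
$28/5=\rho+c\lambda^*$.

Now take $x=(1,-1)^T$, which lies in $\Range(D^T)$. Then $\lambda^*=1$ and the
residual is zero. Every point of the unit disc with $u_1-u_2=1/5$ solves
\eqref{eq:problem}. The range hypothesis therefore cannot simply be dropped.

\section{Discussion}\label{sec:discussion}

Each hypothesis of Theorem~\ref{thm:main} is used once. The condition $c>0$
ensures that $\lambda^*$ exists, and the condition $x\notin\Range(D^T)$
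ensures that $\rho>0$. Consequently, the conclusions hold for any $x$ whenever
the residual at $\lambda^*$ is nonzero. This matters for $D=I$, where the
range hypothesis never holds. There the residual is $x$ soft-thresholded at
level $\lambda^*$, and when it is nonzero we recover the rule of
\citet{witten}.

The $\ell_1$ norm enters only through the three relations in Section~1.3. The
proofs thus apply to any norm of $Du$. One replaces $\|\cdot\|_\infty$ by the
dual norm, and $\sign(z)$ by a vector in the dual unit ball whose inner
product with $z$ is the norm of $z$.

Finally, our results concern the exact solution of a block update. The
statistical error of the iterates, studied in Section~4 of \citet{mps}, is a
separate question that we have not addressed.

\appendix

\section{Proof of technical results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Consider
\[
f(\lambda,\gamma)=\|x-D^T\gamma\|_2+c\lambda
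\qquad\text{on the cone}\qquad
C=\{(\lambda,\gamma):\|\gamma\|_\infty\le\lambda\}.
\]
Problems \eqref{eq:inner} and \eqref{eq:outer} minimize $f$ over $C$, first in
$\gamma$ and then in $\lambda$. The minima are attained, because each box is
compact and, since $c>0$, so is each sublevel set of $f$ in $C$. Thus
$(\lambda^*,\gamma^*)$ minimizes $f$ over $C$, where
$\gamma^*=\hat\gamma_{\lambda^*}$.

As $x\notin\Range(D^T)$, we have $\rho>0$. Hence $f$ is differentiable at
$(\lambda^*,\gamma^*)$, with gradient $(c,-Du^*)$. A step of size $t\in[0,1]$
from this point along either of the directions
\[
\bigl(1,\ \sign(Du^*)\bigr)\qquad\text{and}\qquad(-\lambda^*,-\gamma^*)
\]
stays in $C$, by the triangle inequality and by scaling, respectively. Both
directional derivatives are therefore nonnegative:
\[
c-\|Du^*\|_1\ge0\qquad\text{and}\qquad(\gamma^*)^TDu^*-c\lambda^*\ge0 .
\]

The first inequality says that the unit vector $u^*$ is feasible. By the
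second, every feasible $u$ satisfies
\begin{equation}\label{eq:chain}
(\gamma^*)^TDu\ \le\ \|\gamma^*\|_\infty\|Du\|_1\ \le\ c\lambda^*\ \le\
(\gamma^*)^TDu^* .
\end{equation}
Since $x=\rho u^*+D^T\gamma^*$ and $\|u\|_2\le1=\|u^*\|_2$, it follows that
\[
x^T(u^*-u)\ \ge\ \rho\,\bigl(1-u^Tu^*\bigr)\ \ge\
\frac{\rho}{2}\,\|u-u^*\|_2^2 .
\]
So $u^*$ is the unique maximizer. Taking $u=u^*$ in \eqref{eq:chain} gives
$(\gamma^*)^TDu^*=c\lambda^*$, and hence $x^Tu^*=\rho+c\lambda^*$. \qed

\subsection{Proof of Corollary~\ref{cor:penalized}}

Write $\gamma=\hat\gamma_\lambda$ and $\rho_\lambda=\|x-D^T\gamma\|_2>0$, so
that $x=\rho_\lambda u_\lambda+D^T\gamma$. The point $\gamma$ minimizes the
residual norm over the box, and the gradient there is $-Du_\lambda$. The
segment from $\gamma$ to $\lambda\sign(Du_\lambda)$ lies in the box.
Differentiating along it gives
$\gamma^TDu_\lambda-\lambda\|Du_\lambda\|_1\ge0$. Hence, for every
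$u\ne u_\lambda$ with $\|u\|_2\le1$,
\[
x^Tu-\lambda\|Du\|_1\ \le\ \rho_\lambda\,u_\lambda^Tu\ <\ \rho_\lambda\ \le\
x^Tu_\lambda-\lambda\|Du_\lambda\|_1 ,
\]
where the first inequality uses $\gamma^TDu\le\lambda\|Du\|_1$. \qed

\end{document}
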